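\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Order Barriers for Decomposing Periodic Stochastic Game-Theoretic Riccati Differential Equations into Constant-Coefficient Subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurately a stochastic game-theoretic Riccati differential equation can be replaced, on a fixed part of its period, by $N$ consecutive equations with constant coefficients and the same state dimension. The error is that of the transfer map on a ball of terminal weights. In the deterministic case five pieces are exact. We construct a scalar two-player equation whose best error has exact order $N^{-8}$, although the pieces may have arbitrary coefficients, lengths, and numbers of controls and noises. In each dimension $n\ge3$ we construct an equation whose best error has exact order $N^{-2}$, provided that the pieces are bounded independently of $N$ or contain no controls. Within these classes, freezing the coefficients at midpoints is therefore of optimal order. Both examples extend to families of periodic equations satisfying the hypotheses of Wang's dual-layer algorithm. The lower bounds then hold for the worst error in the stabilizing solutions, if one replacement (a bounded one when $n\ge3$) serves the whole family.

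\medskip\noindent\textbf{Keywords:} Stochastic Game-Theoretic Riccati Differential Equations; Stabilizing Solutions; Order Barriers; Loewner Equation
\end{abstract}

\section{Introduction}

This paper concerns the Stochastic Game-Theoretic Riccati Differential Equations (SGTRDEs)
\begin{equation}\label{eq:main}
\frac{d}{dt}X(t)+\G(t,X(t))=0,
\end{equation}
where $X(t)$ is a symmetric $n\times n$ matrix and
\begin{gather*}
\G(t,X)=A_0^\top X+XA_0+\sum_{k=1}^rA_k^\top XA_k+M-S(t,X)^\top R(t,X)^{-1}S(t,X),\\
S(t,X)=B_0^\top X+\sum_{k=1}^rB_k^\top XA_k+L^\top,\qquad R(t,X)=R+\sum_{k=1}^rB_k^\top XB_k .
\end{gather*}
The coefficients $A_k\in\mathbb R^{n\times n}$, $B_k,L\in\mathbb R^{n\times m}$, $M=M^\top$ and $R=R^\top$ are continuous periodic functions of $t$. These equations govern zero-sum linear-quadratic stochastic differential games \cite{DAM,SY}. On an infinite horizon, the object to be computed is the stabilizing solution.

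Lanzon et al.\ \cite{LFAR} reduced the deterministic algebraic equation to a sequence of equations with a definite quadratic term. Dragan \cite{Dr} carried the method to periodic stochastic $H_\infty$ problems, and Wang \cite{W} gave a convergent dual-layer algorithm for the general equation \eqref{eq:main}. The subproblems of that algorithm still vary in time. Its numerical tests, however, use constant matrices, on the ground that a periodic problem splits into a succession of such subproblems \cite[Section 4]{W}. The splitting is not specified there. An exact or very accurate one would be a natural improvement, since the whole computation could then be done with constant coefficients. Without noise an exact splitting exists, because the flow is linear fractional. This fact underlies the classical theory of periodic Riccati equations \cite{BCD}.

The closest earlier obstructions concern linear flows. Splitting methods with positive weights have order at most two \cite{Sh,Su}. Commutator-free exponential integrators reach order four \cite{BM}, and cannot exceed it under a positivity condition \cite{HK}. These barriers apply to methods that form fixed linear combinations of given generators. Stochastic Lyapunov equations are real relatives of Lindblad equations. For the latter, products of constant-coefficient flows approximate every time-varying flow \cite{WC}, while a single factor may fail to reproduce it \cite{SED}. We know of no published lower bound that allows an arbitrary number of freely chosen Riccati factors.

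We prove such bounds, and they are sharp. The $N$ constant pieces may be chosen with full knowledge of the equation they replace. They must keep the state dimension and approximate the transfer map on a ball.
\begin{itemize}
\item For a scalar game with one Brownian motion, the best error has exact order $N^{-8}$, with no restriction on the pieces (Theorem \ref{thm:scalar}).
\item For each $n\ge3$ there is an equation for which the best error has exact order $N^{-2}$, among uniformly bounded pieces and also among arbitrary pieces without controls (Theorem \ref{thm:matrix}).
\item The bounds pass to the stabilizing solutions of families of periodic equations that satisfy the hypotheses of \cite{W}. Here the members of a family agree on half of the period, and one replacement of that half, bounded if $n\ge3$, is used for all of them (Theorem \ref{thm:periodic}).
\end{itemize}

The scalar result rests on the observation that \eqref{eq:main} with $n=1$ is Loewner's differential equation, up to M\"obius maps. We use a real form of the Grunsky--Goluzin inequality, whose derivation from Loewner's equation is classical; see \cite{Du}. Slit vector fields combined with M\"obius flows appear in \cite{ITV}, self-similar comparison arcs in \cite{LR}, and compositions of explicit slit maps in \cite{Ke}. The matrix example is an extremal of Pontryagin's maximum principle, and its analysis follows the usual pattern of short-time optimality proofs \cite{AS}. As in \cite{WC}, a determinant measures progress along the flow.

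Section \ref{sec:pre} defines the approximation problem. Section \ref{sec:main} proves the two barriers, and Section \ref{sec:num} applies them to stabilizing solutions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
\begin{itemize}
\item $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, $|\cdot|$ is the Frobenius norm, $[A,B]=AB-BA$, and $K^\circ=K-\frac1n(\Tr K)I$.
\item $\B\subset\mathbb S^n$ is a closed ball of positive radius, and $a\B$ is the concentric ball with $a$ times that radius.
\item $F(t,X)=-R(t,X)^{-1}S(t,X)$. Stable means exponentially stable in mean square.
\item $c,C$ are positive constants that depend only on the example and on $\B$. They may change from line to line. Further dependence is shown by a subscript.
\end{itemize}

\subsection{The Game and the Hypotheses of the Dual-Layer Algorithm}

The state equation is $dx=(A_0x+B_0u)dt+\sum_k(A_kx+B_ku)dw_k$, with running cost $x^\top Mx+2x^\top Lu+u^\top Ru$. In $u=(u_1,u_2)$, the first player maximizes and the second minimizes. A periodic solution $\tilde X$ of \eqref{eq:main} is \emph{stabilizing} if the feedback $u=F(t,\tilde X(t))x$ makes the system stable. The convergence theorem of \cite{W} assumes the following.
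\begin{itemize}
\item[(H1)] The block $R_{22}(t)$ of the minimizer is positive definite.
\item[(H2)] Put $v=u-F(t,0)x$. There is a continuous periodic strategy $v_2=Kx+Wv_1$ that makes the system with $v_1=0$ stable. The Riccati equation of the remaining problem in $v_1$ has a periodic stabilizing solution, along which the matrix to be inverted is negative definite.
\item[(H3)] $M-LR^{-1}L^\top=\sum_{k=0}^rE_k^\top E_k$ with continuous $E_k$, and the system with coefficients $A_k+B_kF(t,0)+\Theta E_k$ is stable for some continuous $\Theta$.
\end{itemize}
(In (H3) we write $R^{-1}$, as in the proof in \cite{W}; the statement there prints $R$.)

\subsection{Constant-Coefficient Models}

On a fixed interval we reverse time and write the equation as
\begin{equation}\label{eq:back}
dX/ds=\G(s,X),\qquad 0\le s\le T .
\end{equation}
It is \emph{defined on $\B$} if every solution starting in $\B$ exists on $[0,T]$ with $R(s,X(s))$ invertible. Its \emph{transfer map} is $\Phi:X(0)\mapsto X(T)$.

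\begin{definition}
An \emph{$N$-piece model} is an equation \eqref{eq:back} with the same $n$, defined on $\B$, whose coefficients are constant on each of at most $N$ subintervals. The subintervals, the coefficients and the numbers $m,r$ are arbitrary, and no sign conditions are imposed. We write $\Psi_s$ for the flow of the model and $\Psi=\Psi_T$.

The model is \emph{linear} if $B_0=\dots=B_r=0$. It is \emph{$\Lambda$-bounded} if the block matrix with rows $(A_k\ B_k)$, $0\le k\le r$, and the matrices $M$, $L$, $R$, $\Psi_s(X)$ and $R(s,\Psi_s(X))^{-1}$ have operator norm at most $\Lambda$, for all $s$ and all $X\in\B$.

We denote by $e_N$, $e_N^{\rm lin}$ and $e_N^\Lambda$ the infimum of $\sup_{\B}|\Psi-\Phi|$ over all, all linear, and all $\Lambda$-bounded $N$-piece models.
\end{definition}

Call a map $\G(\cdot)$ with constant coefficients a \emph{field}. Sums of fields are fields, by using separate controls and noises. Translates of fields are fields as well. For $\zeta\ge0$, the substitution
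\begin{equation}\label{eq:scale}
(A_0,M)\to\zeta(A_0,M),\qquad (A_1,\dots,A_r,B_0,L)\to\sqrt\zeta\,(A_1,\dots,A_r,B_0,L)
\end{equation}
turns $\G$ into $\zeta\G$. Thus the total duration of the pieces does not affect $e_N$.

\section{The Main Results}\label{sec:main}

\subsection{Structure of the Transfer Map}

Fix a model. Put $A_k^X(s)=A_k+B_kF(s,\Psi_s(X))$. Let $\phi^X(t)$ solve
\[
d\phi=A_0^X(T-t)\phi\,dt+\sum_{k=1}^rA_k^X(T-t)\phi\,dw_k,\qquad \phi(0)=I,
\]
and abbreviate $\phi^X=\phi^X(T)$.

\begin{proposition}\label{prop:diff}
For $X,Y\in\B$ and $\Delta\in\mathbb S^n$,
\[
\Psi(Y)-\Psi(X)=\E[(\phi^X)^\top(Y-X)\phi^Y],\qquad \Psi'(X)\Delta=\E[(\phi^X)^\top\Delta\phi^X].
\]
\end{proposition}

\begin{proof}
Suppress $s$. Let $\Pi(X)$ be the symmetric block matrix with diagonal blocks $A_0^\top X+XA_0+\sum A_k^\top XA_k+M$ and $R(X)$, and with lower left block $S(X)$. Put $V_X=\binom{I}{F(X)}$. Then $\Pi(X)V_X=\binom{\G(X)}{0}$, so
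\[
\G(Y)-\G(X)=V_X^\top(\Pi(Y)-\Pi(X))V_Y .
\]
Hence $Z(s)=\Psi_s(Y)-\Psi_s(X)$ satisfies $\dot Z=(A_0^X)^\top Z+ZA_0^Y+\sum(A_k^X)^\top ZA_k^Y$. By It\^o's formula, $\E[\phi^X(t)^\top Z(T-t)\phi^Y(t)]$ is constant. This gives the first identity, and letting $Y\to X$ gives the second.
\end{proof}

The next two facts are standard and serve as benchmarks.

\begin{proposition}\label{prop:easy}
Let \eqref{eq:back} be defined on $\B$.
\begin{itemize}
\item[(i)] If there is no noise, or if $n=1$ and $B_1=\dots=B_r=0$, then $e_5=0$.
\item[(ii)] If the coefficients are $C^2$, freezing them at the midpoints of $N$ equal subintervals gives, for large $N$, a $\Lambda$-bounded model with error $O(N^{-2})$. Here $\Lambda$ is independent of $N$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $X_0$ be the centre of $\B$. The deviation $Z$ from the solution through $X_0$ satisfies an equation $\dot Z=A^\top Z+ZA-ZB_0R^{-1}B_0^\top Z$. Let $\dot G=GA$, $G(0)=I$, and $P=\int_0^sGB_0R^{-1}B_0^\top G^\top$. Then $Z=G^\top Z(0)(I+PZ(0))^{-1}G$, and the inverse exists as long as $Z$ does. So $\Phi$ is composed of a translation, the time-one flow of $-ZP(T)Z$, a congruence by $G(T)$, and a translation. The flow exists because $\B$ is convex. Since $\det G(T)>0$, polar decomposition writes $G(T)$ as a product of two exponentials. This makes five pieces.

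(ii) On a step of length $h$ with midpoint $\bar s$, along an exact solution,
\[
\G(s,X(s))-\G(\bar s,X(s))=(s-\bar s)\,\partial_s\G(\bar s,X(\bar s))+O(h^2).
\]
The first term has integral zero. The local error is therefore $O(h^3)$, and Gronwall's inequality completes the proof.
\end{proof}

\subsection{The Scalar Barrier of Order Eight}

Let $n=1$ and put
\[
\ell_\lambda(y)=\frac{y^3}{1-\lambda y}.
\]
This is the field with $B_0=(0,1)$, $B_1=(1,0)$, $R=\left(\begin{smallmatrix}0&1\\1&\lambda\end{smallmatrix}\right)$ and all other coefficients zero. In the coordinate $z=1/y$, the equation $\dot y=\ell_\lambda(y)$ becomes the chordal Loewner equation $\dot z=1/(\lambda-z)$.

\begin{lemma}\label{lem:normal}
Let a scalar model be defined on $[-\rho,\rho]$. Let $\mathsf M_s$ be the M\"obius map for which $g_s=\mathsf M_s\circ\Psi_s$ has the expansion $x+O(x^3)$.
\begin{itemize}
\item[(i)] $\Psi(x)=\Psi(0)+\int x(1-ux)^{-1}d\varsigma(u)$ for $|x|<\rho$, where $\varsigma\ge0$ is a finite measure on $[-1/\rho,1/\rho]$.
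\item[(ii)] $\partial_sg_s=\int\ell_\lambda(g_s)\,d\mu_s(\lambda)$, with finitely supported measures $\mu_s\ge0$ on $[-1/\rho,1/\rho]$.
\item[(iii)] Put $a_k=\int\lambda^kd\mu_s$. On each piece, either $a_0\equiv0$ or $a_0>0$ throughout. On each piece there are constants $\alpha,\beta$ and a function $\gamma$ such that
\begin{equation}\label{eq:moments}
\dot\gamma=3\alpha a_0,\qquad \dot a_0=4\alpha a_1+2\beta a_0,\qquad \dot a_1=5\alpha a_2+3\beta a_1+\gamma a_0 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
By Proposition \ref{prop:diff}, every matrix of divided differences $\big[\frac{\Psi(x_i)-\Psi(x_j)}{x_i-x_j}\big]=[\E\phi^{x_i}\phi^{x_j}]$ is positive semidefinite. Loewner's theorem \cite[Chapter V]{Bh} states that a $C^1$ function on $(-\rho,\rho)$ with this property has the form (i).

Let $v$ be the field of a piece, $y_0=\Psi_s(0)$ and $R_0=R(s,y_0)$. Let $B$ have rows $B_1,\dots,B_r$. Completing the square gives, for some vector $b$,
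\begin{align*}
v(y_0+y)-v(y_0)-v'(y_0)y&=-y^2b^\top(R_0+yB^\top B)^{-1}b\\
&=-y^2b^\top R_0^{-1}b+y^3e^\top(I+yBR_0^{-1}B^\top)^{-1}e,
\end{align*}
where $e=BR_0^{-1}b$. By the spectral theorem, the last term is a nonnegative combination of the $\ell_\lambda(y)$. After the translation by $y_0$, the map $\mathsf M_s$ is affine in $z=1/y$. It therefore sends each $\ell_\lambda$ to a positive multiple of another one. It also preserves the class of quadratic vector fields. So the push-forward $v_s$, defined by $v_s\circ\mathsf M_s=\mathsf M_s'v$, has the form
\[
v_s=q+\int\ell_\lambda\,d\mu_s,\qquad q=\alpha+\beta y+\gamma y^2 .
\]
Here $\mu_s=0$ exactly when $v$ is quadratic.

Now $\partial_sg_s=(v_s+\dot{\mathsf M}_s\circ\mathsf M_s^{-1})(g_s)$ is $O(x^3)$, and $\dot{\mathsf M}_s\circ\mathsf M_s^{-1}$ is quadratic. Hence $\dot{\mathsf M}_s=-q\circ\mathsf M_s$, which gives the equation in (ii). Differentiating $v_s\circ\mathsf M_s=\mathsf M_s'v$ in $s$ gives
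\[
\partial_sv_s=qv_s'-q'v_s=\sum_{k\ge0}a_k\big[(k+3)\alpha y^{k+2}+(k+2)\beta y^{k+3}+(k+1)\gamma y^{k+4}\big].
\]
The coefficients of $1,y,\dots,y^4$ yield (iii).

It remains to locate the atoms. The function $1/g_s$ is continuous on $(0,\rho]$ and tends to $+\infty$ at $0$. It never equals an atom of $\mu_s$, because $v$ has no pole on $\Psi_s([-\rho,\rho])$. All atoms thus lie below $z_s=1/g_s(\rho)$. Then $\dot z_s=\int(\lambda-z_s)^{-1}d\mu_s\le0$, so $z_s\le1/\rho$. The lower bound is symmetric.
\end{proof}

We use $\tau=\int_0^sa_0$ as a new time and put $\pi_\tau=\mu_s/a_0$. Pieces with $a_0=0$ do not change $g$. Writing $\bar\lambda=\int\lambda\,d\pi_\tau$, we have
\begin{equation}\label{eq:loewner}
\partial_\tau g=\int\ell_\lambda(g)\,d\pi_\tau(\lambda),\qquad g=x+\tau x^3+\Big(\int_0^\tau\bar\lambda\Big)x^4+O(x^5).
\end{equation}

Fix $\rho=1/16$. Let $\mathcal H$ be the Banach space of bounded holomorphic functions on $|x|<1/100$ that are real on the real axis, with the supremum norm. Write $\varphi_j$ for the Taylor coefficients of $\varphi\in\mathcal H$, and set
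\[
\mathcal O=\{g\in\mathcal H:\ g=x+O(x^3),\ \|g\|<1/50,\ g_3>-1/4\}.
\]
If all $\pi_\tau$ are supported in $[-16,16]$, the solution of \eqref{eq:loewner} stays in $\mathcal O$ for $\tau\le2$.

Let $\nu$ be a smooth function with integral zero and compact support in $(-\frac1{100},\frac1{100})$. Define
\[
\Gamma(g)=\iint\log\frac{g(x)-g(y)}{x-y}\,\nu(x)\nu(y)\,dx\,dy,\qquad
\omega(g,\lambda)=\int\frac{g(x)}{1-\lambda g(x)}\,\nu(x)\,dx .
\]
Terms that depend on only one of $x,y$ contribute nothing to the double integral. Therefore $\Gamma(g_s)=\Gamma(\Psi_s)$. For the same reason, the identity
\[
\frac{\ell_\lambda(a)-\ell_\lambda(b)}{a-b}=\frac{a^2}{1-\lambda a}+\frac{b^2}{1-\lambda b}+\frac{ab}{(1-\lambda a)(1-\lambda b)}
\]
gives, along \eqref{eq:loewner}, the Grunsky-type formula
\begin{equation}\label{eq:grunsky}
\frac{d}{d\tau}\Gamma(g)=\int\omega(g,\lambda)^2\,d\pi_\tau(\lambda).
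\end{equation}
Our example is a flow along which the right side vanishes.

\begin{lemma}\label{lem:driver}
There are such a function $\nu$ and an analytic $\lambda_*:[0,2]\to(0,1)$ with the following properties. Let $g_*$ solve \eqref{eq:loewner} with $\pi_\tau$ the unit mass at $\lambda_*(\tau)$.
\begin{itemize}
\item[(a)] $\partial_\lambda\omega\ge1$ on $\mathcal O\times[-16,16]$, and $\omega(g_*,\lambda_*)\equiv0$.
\item[(b)] $2(\lambda_*')^3+9\lambda_*''>0$ on $[0,2]$.
\item[(c)] With $P_*=\int_0^\tau\lambda_*$ and $Q_*=\int_0^\tau\lambda_*^2$, the Wronskian of the five functions
\[
\mathbf f_*=\big(1,\ \tau,\ \lambda_*,\ 3P_*-2\tau\lambda_*,\ 5Q_*+\tfrac32\tau^2-4P_*\lambda_*\big)
\]
has no zero on $[0,2]$.
\end{itemize}
\end{lemma}

\begin{proof}
First replace integration against $\nu$ by the functional $\nu_0(\varphi)=\varphi_4+2\varphi_2-(2\kappa+\kappa^3)\varphi_1$, where $\kappa>0$. For $g\in\mathcal O$ this gives
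\[
\omega(g,\lambda)=\lambda^3+2(1+g_3)\lambda+g_4-2\kappa-\kappa^3,\qquad \partial_\lambda\omega\ge\tfrac32 .
\]
By \eqref{eq:loewner}, the condition $\omega(g_*,\lambda_*)\equiv0$ becomes
\[
(3\lambda_*^2+2+2\tau)\lambda_*'=-3\lambda_*,\qquad\lambda_*(0)=\kappa .
\]
Put $u=1+\tau$. As $\kappa\to0$, we have $\lambda_*/\kappa\to u^{-3/2}$ on $[0,2]$, with all derivatives. This gives (b) for small $\kappa$. After its third and fourth entries are divided by $\kappa$, the vector $\mathbf f_*$ tends to
\[
\big(1,\ \tau,\ u^{-3/2},\ 6-8u^{-1/2}+2u^{-3/2},\ \tfrac32\tau^2\big).
\]
These functions span the same space as $1,u,u^2,u^{-1/2},u^{-3/2}$. Distinct powers have a nonvanishing Wronskian for $u>0$, so (c) holds for small $\kappa$. Fix such a $\kappa<1$.

Now let $\nu$ be the convolution of the distribution $\nu_0$ with a mollifier of small support. It is smooth and has integral zero. By Cauchy's estimates it tends to $\nu_0$ in the dual norm of $\mathcal H$ as the support shrinks. Hence $\partial_\lambda\omega\ge1$ eventually. Define $(g_*,\lambda_*)$ by
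\[
\partial_\tau g=\ell_\lambda(g),\qquad \partial_\tau\lambda=-\frac{\partial_g\omega(g,\lambda)[\ell_\lambda(g)]}{\partial_\lambda\omega(g,\lambda)},
\]
starting from the identity map and the zero of $\omega(\mathrm{id},\cdot)$. This ordinary differential equation in $\mathcal O\times\mathbb R$ preserves $\omega$, and it depends analytically on the functional $\nu$. So $\lambda_*$ is analytic on $[0,2]$ and converges with all derivatives to the function found above. Properties (b) and (c) persist.
\end{proof}

Put $T=1$ and $\chi(s)=(1+s)/4$. The example is the game with state equation $dx=u_2\,dt+u_1\,dw$ and weights
\begin{equation}\label{eq:ex1}
M=\tfrac14,\qquad L=(0,-\chi(s)),\qquad R=\begin{pmatrix}-\chi(s)&1\\1&\lambda_*(s)\end{pmatrix}.
\end{equation}
Here $\G(s,X)=\frac14+\ell_{\lambda_*(s)}(X-\chi(s))$, so $y=X-\chi$ solves $\dot y=\ell_{\lambda_*}(y)$. If $|y(0)|\le\frac18$, then $|y(s)|\le\frac18+\frac1{48}$, and so $0<X(s)<1$.

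\begin{theorem}\label{thm:scalar}
For the game \eqref{eq:ex1} and $\B=[\frac3{16},\frac5{16}]$,
\[
cN^{-8}\le e_N\le CN^{-8}\qquad\text{for all }N\ge1 .
\]
\end{theorem}

\begin{proof}
Translate so that $\B=[-\rho,\rho]$. Then $\Phi$ equals $g_*$ at time $1$ plus a constant. By \eqref{eq:grunsky} and (a), $\Gamma(\Phi)=0$. For the lower bound, take an $N$-piece model and put $e=\Psi-\Phi$ and $\eps=\sup_\B|e|$. We may assume that $\eps$ is below a fixed small constant.

\emph{i. The Grunsky functional is small.}
Lemma \ref{lem:normal}(i) at $x=\rho/2$ bounds the mass of $\varsigma$. Hence $e$ is holomorphic and uniformly bounded on $|x|\le\rho/2$. By interpolation, $|e'|\le C\sqrt\eps$ on $[-\rho/4,\rho/4]$, and the first three derivatives of $e$ at $0$ tend to zero with $\eps$. The final value $\tau_1$ of $\tau$ is the cubic coefficient of $\mathsf M_T\circ\Psi$, which depends continuously on those derivatives. Thus $\frac12\le\tau_1\le2$.

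Let $u(x,y)=\frac{e(x)-e(y)}{\Phi(x)-\Phi(y)}$, so that $u=O(\sqrt\eps)$. Then
\[
\Gamma(\Psi)=\iint\log(1+u)\,\nu(x)\nu(y)\,dx\,dy=\int_0^1\!\!\iint e'(x+t(y-x))\,k(x,y)\,dx\,dy\,dt+O(\eps),
\]
where $k=\nu(x)\nu(y)\frac{x-y}{\Phi(x)-\Phi(y)}$ is smooth with compact support. Integration by parts with $\partial_x+\partial_y$ gives $\Gamma(\Psi)\le C\eps$.

\emph{ii. The measures concentrate near $\lambda_*$.}
Put $\mathcal E(\tau)=\int_0^\tau\!\int(\lambda-\lambda_*)^2d\pi\,d\tau$. Gronwall's inequality in $\mathcal H$ gives $\|g-g_*\|\le C\sqrt{\mathcal E(\tau)}$ at time $\tau$. By (a),
\[
|\lambda-\lambda_*|\le|\omega(g_*,\lambda)|\le|\omega(g,\lambda)|+C\|g-g_*\| .
\]
With \eqref{eq:grunsky} we get $\mathcal E(\tau)\le2\Gamma(\Psi)+C\int_0^\tau\mathcal E$. Hence $\mathcal E(\tau_1)\le C\eps$.

\emph{iii. One piece cannot follow $\lambda_*$.}
Let a piece occupy a $\tau$-interval $I$ of length $h>0$, and let $\mathcal E_I$ be the increment of $\mathcal E$ on $I$. Let $P,Q$ be the primitives of $\bar\lambda$ and $\int\lambda^2d\pi_\tau$ that agree with $P_*,Q_*$ at the left end of $I$. Divide \eqref{eq:moments} by $a_0$ and integrate in $\tau$. For some constants $b_0,b_1,\gamma_0$,
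\[
a_0=b_0+4\alpha P+2\beta\tau,\qquad a_1=b_1+5\alpha Q+3\beta P+\gamma_0\tau+\tfrac32\alpha\tau^2 .
\]
Since $a_1=\bar\lambda a_0$, we obtain the exact relation $\mathbf b\cdot\mathbf f=0$ on $I$, where
\[
\mathbf b=(b_1,\gamma_0,-b_0,\beta,\alpha),\qquad
\mathbf f=\big(1,\ \tau,\ \bar\lambda,\ 3P-2\tau\bar\lambda,\ 5Q+\tfrac32\tau^2-4P\bar\lambda\big).
\]
We have $\mathbf b\ne0$ because $a_0>0$, so we may normalize $|\mathbf b|=1$. This is why the size of the coefficients of the model plays no role.

All atoms lie in $[-16,16]$, so $\|\mathbf f-\mathbf f_*\|_{L^2(I)}^2\le C\mathcal E_I$. By (c), at every point some derivative of $\mathbf b\cdot\mathbf f_*$ of order at most four has modulus at least $c$. Taylor's formula gives $\|\mathbf b\cdot\mathbf f_*\|_{L^2(I)}^2\ge ch^9$ for small $h$. Passing to a subinterval extends this to all $h\le2$. Therefore $\mathcal E_I\ge ch^9$. Summing over the pieces and using convexity,
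\[
C\eps\ge\sum_Ih_I^9\ge\tau_1^9N^{-8}.
\]

\emph{iv. The upper bound.}
Start the field $\alpha+\beta y+\gamma_0y^2+\ell_{\lambda_0}(y)$ from the identity map. Its measure $\pi_\tau$ has a single atom $\lambda(\tau)$. With $b=2\alpha\lambda+\beta$, the equations \eqref{eq:moments} read
\[
a_0'=2b,\qquad\gamma'=3\alpha,\qquad a_0\lambda'=\alpha\lambda^2+\beta\lambda+\gamma,
\]
with initial values $(a_0,\gamma,\lambda)=(1,\gamma_0,\lambda_0)$. Differentiation gives
\[
a_0\lambda''=3\alpha-b\lambda',\qquad a_0\lambda'''=-2\alpha(\lambda')^2-3b\lambda'' .
\]
This linear system for $(\alpha,b)$ has determinant $-2(\lambda')^3-9\lambda''$. By (b), the map from $(\lambda_0,\alpha,\beta,\gamma_0)$ to the initial values of $(\lambda,\lambda',\lambda'',\lambda''')$ has a smooth inverse near every $3$-jet of $\lambda_*$.

Divide $[0,1]$ into steps of length $h$. On each step, choose the four parameters so that $\lambda=\lambda_*$ at the four Gauss--Legendre nodes. Divided differences extend smoothly to $h=0$, where they give the $3$-jet. So the implicit function theorem permits this choice for small $h$, with parameters in a fixed compact set. Then $\lambda-\lambda_*=O(h^4)$. The error formula for Gaussian quadrature gives $\int_0^1\psi\,(\lambda-\lambda_*)\,d\tau=O(h^8)$ for $\psi$ in any bounded subset of $C^8$. The time-one maps of $\ell_\lambda$ and $\ell_{\lambda_*}$ differ by a first variation of this form, plus $O(\sup|\lambda-\lambda_*|^2)$. They therefore differ by $O(h^8)$ on $\B$.

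On each step, the flow of $\ell_{\lambda(\tau)}$ is the flow of the chosen constant field for a time $O(h)$, followed by a M\"obius map within $O(h)$ of the identity. That map is the flow of a small quadratic field. With one final translation we obtain a model with $2/h+1$ pieces and error $O(h^8)$.
\end{proof}

\subsection{The Matrix Barrier of Order Two}

Let $n\ge3$. For $n\times n$ matrices define linear operators on $\mathbb S^n$ by
\[
\cL(A)\xi=A^\top\xi+\xi A,\quad \cN(K,H)\xi=\tfrac12(K^\top\xi H+H^\top\xi K),\quad \D(K,H)=\cN(K,H)-\tfrac12\cL(\cN(K,H)I).
\]
Write $\cN(K)=\cN(K,K)$ and $\D(K)=\D(K,K)$. Then $\D(K,H)I=0$ and
\begin{equation}\label{eq:comm}
[\cL(A),\cL(A')]=\cL([A',A]),\qquad[\cL(A),\cN(K,H)]=\cN([K,A],H)+\cN(K,[H,A]).
\end{equation}
On traceless matrices we use the Euclidean norm given by
\[
|K|_*^2=-\Tr\D(K)=\tfrac{n+1}2|K|^2-\tfrac12\Tr K^2 .
\]

\begin{lemma}\label{lem:extremal}
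There are a linear functional $p$ on the operators of $\mathbb S^n$, an integer $j$, and an analytic traceless $K_*(\tau)$, $0\le\tau\le T_0$, with $|K_*|_*=1$, that have the following properties. Let $\cS'=\D(K_*)\cS$ with $\cS(0)=\mathrm{id}$, and put $p_\tau(\mathcal M)=p(\cS(\tau)^{-1}\mathcal M\cS(\tau))$.
\begin{itemize}
\item[(a)] $p_\tau(\cL(A))=0$ for all $A$.
\item[(b)] On traceless matrices, $q_\tau(K,H)=p_\tau(\D(K,H))$ is positive semidefinite with kernel $\mathbb RK_*(\tau)$.
\item[(c)] $\Tr K_*^2>0$, and $\iota_*=\Tr K_*^{2j}/(\Tr K_*^2)^j$ satisfies $|\iota_*'|\ge c_0>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J=\diag(d_1,\dots,d_n)$ be the positive multiple of $\diag(1,2,\dots,n-1,-\binom n2)$ with $|J|_*=1$. Let $\mathbf e_i$ be the standard basis vectors. Consider the pairs $(x_a,y_a)$ given by $(\mathbf e_l,\mathbf e_i)$ for $a=(i,l)$, $i\ne l$, and by
\[
x_k=\mathbf e_1+\mathbf e_2+\mathbf e_k,\qquad y_k=(d_2-d_k)\mathbf e_1+(d_k-d_1)\mathbf e_2+(d_1-d_2)\mathbf e_k\qquad(a=k=3,\dots,n).
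\]
The $n^2-2$ linear forms $f_a(K)=y_a^\top Kx_a$ are independent and vanish on $I$ and $J$. Put
\[
p(\mathcal M)=\sum_aw_a\,x_a^\top\mathcal M(y_ay_a^\top)x_a ,
\]
where $w_{31}>0$ will be chosen below and all other weights are $1$. Then $p\circ\cL=0$ and $p(\cN(K,H))=\sum w_af_a(K)f_a(H)$. So (a) and (b) hold at $\tau=0$, with $K_*(0)=J$.

For $\cS$ near $\mathrm{id}$, the form $p(\cS^{-1}\D(\cdot,\cdot)\cS)$ has a simple lowest eigenvalue relative to $|\cdot|_*$. Its unit eigenvector near $J$ is an analytic function of $\cS$. Taking $K_*$ to be this eigenvector makes $\cS'=\D(K_*)\cS$ an analytic differential equation. Along its solution,
\[
\partial_\tau p_\tau(\mathcal M)=p_\tau([\mathcal M,\D(K_*)]).
\]
The lowest eigenvalue has derivative $p_\tau([\D(K_*),\D(K_*)])=0$, which proves (b). By \eqref{eq:comm}, $[\cL(A),\D(K_*)]$ equals $2\D(K_*,[K_*,A])$ plus a term in the range of $\cL$. By (b), $p_\tau\circ\cL$ thus solves a homogeneous linear equation, which proves (a).

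For (c), put $K'=K_*'(0)$ and differentiate $q_\tau(K_*,H)=0$:
\[
q_0(K',H)=-p([\D(J,H),\D(J)]).
\]
By \eqref{eq:comm}, the terms involving $\cL$ contribute nothing, since $f_a(J)=0$ and $[J,J^2]=0$. Also $[\cN(J,H),\cN(J)]=\cN(J^2,[J,H])$. Hence, for all traceless $H$,
\[
\sum_aw_af_a(K')f_a(H)=-\sum_{k=3}^nf_k(J^2)f_k([J,H]).
\]
Diagonal $H$ give $f_k(K')=0$ for $k=3,\dots,n$. Then $H=\mathbf e_i\mathbf e_l^\top$ gives $K'_{il}=c_{il}/w_{il}$, where the $c_{il}$ do not depend on the weights. In particular
\[
c_{31}=-f_3(J^2)(d_3-d_1)(d_1-d_2)\ne0,
\]
because $f_3(J^2)$ is, up to sign, a Vandermonde determinant. It follows from $f_3(K')=0$ that
\[
f_3(\diag K')=-\sum_{i\ne l}f_3(\mathbf e_i\mathbf e_l^\top)\,c_{il}/w_{il}
\]
is a nonconstant function of $w_{31}$. Choose $w_{31}$ so that it is nonzero. Then $\diag K'$ is not a multiple of $J$.

Suppose that $\iota_*'(0)=0$ for each of $j=1,\dots,n$. With $b=\sum d_iK'_{ii}/\sum d_i^2$, this says that $\sum_id_i^{2j-1}(K'_{ii}-bd_i)=0$ for these $j$. The $d_i^2$ are distinct and nonzero, so $\diag K'=bJ$, a contradiction. Thus (c) holds for some $j$ and small $T_0$.
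\end{proof}

The example is the equation with one Brownian motion
\begin{equation}\label{eq:ex2}
dX/ds=\D(K_*(s))X,\qquad0\le s\le T .
\end{equation}
That is, $A_1=K_*$, $A_0=-\frac12K_*^\top K_*$, $R=\diag(-1,1)$, and $B_0,B_1,L,M$ vanish. Its transfer map is $\Phi=\cS(T)$. The next lemma fixes $T$. It shows that any linear flow ending near $\Phi$ has nearly the same noise, up to similarity and a change of time.

\begin{lemma}\label{lem:stab}
The following holds if $T\le T_0/2$ is small enough. Let
\[
\dot\cT=\Big(\cL(A)+\sum_k\cN(K_k)\Big)\cT,\qquad\cT(0)=\mathrm{id},
\]
with arbitrary piecewise continuous coefficients and any number of noises. Suppose that $\delta=|\cT(T)-\Phi|$ is at most a small constant. Then there are a nondecreasing, piecewise $C^1$ function $\tau(s)$, with $\tau(0)=0$ and $T/2\le\tau(T)\le2T$, and a function $\sigma(s)\in[0,1]$, such that
\begin{itemize}
\item[(i)] $\int\sigma^2d\tau\le C\max\{p(\Phi^{-1}\cT(T)),0\}+C\delta^2$;
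\item[(ii)] $\sum_k(K_k^\circ)^2$ is similar to a matrix within $C\sigma\dot\tau$ of $\dot\tau K_*(\tau)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The operator $\cN(K)-\cN(K^\circ)$ lies in the range of $\cL$. After changing $A$, we may thus assume that the $K_k$ are traceless. Solve
\[
\dot G=GA+\tfrac12\sum H_k^\top H_kG,\qquad H_k=GK_kG^{-1},\qquad G(0)=I .
\]
Differentiation shows that $\cT=\cN(G)\,\mathcal U$, where $\dot{\mathcal U}=\sum\D(H_k)\,\mathcal U$ and $\mathcal U(0)=\mathrm{id}$. In particular $G^\top G=\cT(s)I\succ0$, so $G$ exists and is invertible on all of $[0,T]$. Put
\[
\tau(s)=\int_0^s\sum|H_k|_*^2=-\log\det\mathcal U=\tfrac{n+1}2\log\det(\cT I)-\log\det\cT .
\]
The last expression equals $T$ when $\cT=\Phi$. So $\tau_1=\tau(T)$ satisfies $|\tau_1-T|\le C\delta$. All constants in this proof are uniform in $T\le T_0/2$.

Decompose $H_k=h_kK_*(\tau)+H_k^\perp$ orthogonally. Define $\sigma$ by $\sum|H_k^\perp|_*^2=\sigma^2\dot\tau$, with $\sigma=0$ where $\dot\tau=0$. Then $\sum h_k^2=(1-\sigma^2)\dot\tau$, and the Cauchy--Schwarz inequality gives (ii). For $\mathcal R=\sum\D(H_k)-\dot\tau\D(K_*)$, the same inequality and Lemma \ref{lem:extremal}(b) give
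\[
|\mathcal R|\le C\sigma\dot\tau,\qquad p_\tau(\mathcal R)\ge c\sigma^2\dot\tau .
\]
The operator $\mathcal W=\cS(\tau)^{-1}\mathcal U$ solves $\dot{\mathcal W}=\cS^{-1}\mathcal R\cS\,\mathcal W$. Put $b=\int\sigma\,d\tau$. Since $p(\mathrm{id})=0$, we obtain
\begin{equation}\label{eq:W}
|\mathcal W-\mathrm{id}|\le Cb,\qquad p(\mathcal W(T))\ge c\int\sigma^2d\tau-Cb^2 .
\end{equation}

At the final time,
\[
\Phi^{-1}\cT=\big[\Phi^{-1}\cN(G)\Phi\big]\,\big[\Phi^{-1}\cS(\tau_1)\big]\,\mathcal W .
\]
The left side and the middle factor are $\mathrm{id}+O(\delta)$. Hence $\cN(G)=\mathrm{id}+O(\delta+b)$. The map $G\mapsto\cN(G)$ is proper, takes the value $\mathrm{id}$ only at $\pm I$, and has the injective derivative $\cL$ at $I$. Therefore $\cN(G)=\mathrm{id}+\cL(A')+O(\delta^2+b^2)$ for some $A'$. Likewise
\[
\cS(\tau_1)=\Phi+(\tau_1-T)\D(K_*(T))\Phi+O(\delta^2).
\]
Expand the product and apply $p$. The first-order terms of the first two factors vanish by Lemma \ref{lem:extremal}(a) and (b). With \eqref{eq:W}, this leaves
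\[
p(\Phi^{-1}\cT(T))\ge c\int\sigma^2d\tau-Cb^2-C\delta^2 .
\]
Since $b^2\le2T\int\sigma^2d\tau$, a small $T$ gives (i).
\end{proof}

A model with controls has closed-loop coefficients that vary within a piece, so it could in principle follow $K_*$. The second step of the next proof excludes this for bounded models.

\begin{theorem}\label{thm:matrix}
Let $n\ge3$ and let $\B$ be any ball. For the equation \eqref{eq:ex2} there are $c,C>0$, independent of $\Lambda$, such that:
\begin{itemize}
\item[1.] $cN^{-2}\le e_N^{\rm lin}\le CN^{-2}$ for all $N\ge1$.
\item[2.] $\liminf_NN^2e_N^\Lambda\ge c$ for every $\Lambda$, and $\limsup_NN^2e_N^\Lambda\le C$ for all large $\Lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition \ref{prop:easy}(ii). Consider a $\Lambda$-bounded model with error $\eps\le N^{-2}$, where $N$ is large in terms of $\Lambda$. The derivatives of $F$ and $\G$ along its solutions are bounded in terms of $\Lambda$ alone, whatever $m$ and $r$ are. By the variational equations, the first three derivatives of $\Psi_s$, and also $(\Psi_s')^{-1}$, are bounded by $C_\Lambda$ on $\B$.

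\emph{i. Choice of a terminal weight.}
Central differences with step $\eps^{1/3}$ give $|\Psi'-\Phi|\le C_\Lambda\eps^{2/3}$ on $\frac12\B$. By the divergence theorem, the mean of $\Psi'-\Phi$ over $\frac14\B$ has norm at most $C\eps$. So there is $X\in\frac14\B$ with $p(\Phi^{-1}\Psi'(X))\le C\eps$. Apply Lemma \ref{lem:stab} to $\cT(s)=\Psi_s'(X)$, whose coefficients are the $A_k^X$. For large $N$ we get
\begin{equation}\label{eq:small}
\int\sigma^2d\tau\le C\eps+C_\Lambda\eps^{4/3}\le 2C\eps .
\end{equation}

\emph{ii. The invariants of the noise are almost constant on pieces.}
For $i\in\{1,j\}$ put
\[
u_i(s,Y)=\Tr\Big[\Big(\sum_{k\ge1}\big((A_k^Y(s))^\circ\big)^2\Big)^i\Big].
\]
Let $\Delta$ belong to a fixed basis of $\mathbb S^n$ consisting of positive definite matrices. Let $Y=X+h\Delta\in\frac12\B$, with $h>0$. Proposition \ref{prop:diff} gives
\[
h\,\E[(\phi^Y-\phi^X)^\top\Delta(\phi^Y-\phi^X)]=h\Psi'(X)\Delta+h\Psi'(Y)\Delta-2(\Psi(Y)-\Psi(X)).
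\]
The right side vanishes if $\Psi$ is replaced by the linear map $\Phi$. Hence $\E|\phi^Y-\phi^X|^2\le C_\Lambda\eps^{2/3}$.

Put $\bar\phi(t)=\E\phi^X(t)$ and $\tilde A_k^X(t)=\bar\phi(t)^{-1}A_k^X(T-t)\bar\phi(t)$, and similarly for $Y$. For deterministic $f\in L^2$, It\^o's formula gives
\[
\E\Big[\phi^X\int_0^Tf\,dw_k\Big]=\E\phi^X\int_0^Tf\tilde A_k^X\,dt .
\]
Bessel's inequality therefore yields
\[
|\E\phi^Y-\E\phi^X|^2+\sum_{k\ge1}\int_0^T\big|(\E\phi^Y)\tilde A_k^Y-(\E\phi^X)\tilde A_k^X\big|^2dt\le\E|\phi^Y-\phi^X|^2 .
\]
The means and their inverses are bounded by $C_\Lambda$. So $\sum_k\int|\tilde A_k^Y-\tilde A_k^X|^2\le C_\Lambda\eps^{2/3}$. The $u_i$ are invariant under simultaneous similarity, which gives
\[
\int_0^T|u_i(s,Y)-u_i(s,X)|\,ds\le C_\Lambda\eps^{1/3}.
\]
The second derivatives of $u_i(s,\cdot)$ are bounded by $C_\Lambda$. Taking $h=N^{-1/3}$, we find
\[
\int_0^T|\partial_Xu_i(s,X)|\,ds\le C_\Lambda(\eps^{1/3}/h+h)\le C_\Lambda N^{-1/3}.
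\]
Within a piece, $u_i(s,X)$ is a fixed function of $\Psi_s(X)$. Hence $\partial_su_i=\partial_Xu_i\big[\Psi_s'(X)^{-1}\partial_s\Psi_s(X)\big]$ there. The oscillations of $u_i(\cdot,X)$ on the pieces thus have sum at most $C_\Lambda N^{-1/3}$.

\emph{iii. Counting.}
By Lemma \ref{lem:stab}(ii), there are constants $\sigma_0,c_1,C_1>0$ such that
\[
u_1\ge c_1\dot\tau,\qquad|u_j/u_1^j-\iota_*(\tau)|\le C_1\sigma\qquad\text{whenever }\sigma\le\sigma_0\text{ and }\dot\tau>0 .
\]
Put $\iota=u_j/\max\{u_1,c_1/8\}^j$, and let $V$ be the sum of its oscillations on the pieces. Step ii gives $V\le C_\Lambda N^{-1/3}$.

Let $\eta\le\sigma_0$. On the set $\{\dot\tau\ge\frac18,\ \sigma\le\eta\}$ we have $|\iota-\iota_*(\tau)|\le C_1\eta$. Since $|\iota_*'|\ge c_0$, this set has $d\tau$-measure at most $(V+2NC_1\eta)/c_0$. That is at most $T/8$ if $\eta=c_2/N$, with $c_2$ small and $N$ large. The set $\{\dot\tau<\frac18\}$ also has $d\tau$-measure at most $T/8$. Since $\tau(T)\ge T/2$, we have $\sigma>\eta$ on a set of measure at least $T/4$. Now \eqref{eq:small} gives $\eps\ge cN^{-2}$.

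For a linear model no bound is needed. The map $\Psi$ is affine, so $|\Psi'-\Phi|\le C\eps$, and Lemma \ref{lem:stab} gives $\int\sigma^2d\tau\le C\eps$ directly. Also $V=0$, so step iii applies. Small $N$ are covered because $e_N^{\rm lin}$ is nonincreasing.
\end{proof}

\section{Consequences for Numerical Computation}\label{sec:num}

Any single value of a stabilizing solution can be reproduced by one constant equation, if that value is known in advance. A lower bound must therefore use some locality of the decomposition. We use only this: the replacement of the first half of the period does not depend on the data in the second half.

\begin{theorem}\label{thm:periodic}
Take either \eqref{eq:ex1} with $\B=[\frac3{16},\frac5{16}]$, or \eqref{eq:ex2} with $\B$ the ball of radius $\frac14$ about $I$. There are continuous $2$-periodic equations \eqref{eq:main}, indexed by $\xi\in2\B$, with the following properties.
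\begin{itemize}
\item[1.] They satisfy (H1)--(H3) and differ only in the weight $M(t)$ for $1<t<2$. Their stabilizing solutions satisfy $\tilde X_\xi(1)=\xi$ and $\tilde X_\xi(0)=\Phi(\xi)$.
\item[2.] Replace their common part on $[0,1]$ by one $N$-piece model defined on $2\B$. Let $\hat X_\xi$ be any approximations with $\hat X_\xi(0)=\Psi(\hat X_\xi(1))$. Then
\[
\sup_{\xi\in2\B}\ \max_{t\in\{0,1\}}|\hat X_\xi(t)-\tilde X_\xi(t)|\ge
\begin{cases}cN^{-8}&\text{for \eqref{eq:ex1} and every model},\\ c_\Lambda N^{-2}&\text{for \eqref{eq:ex2} and models $\Lambda$-bounded on $2\B$}.\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\zeta(t)=2\sin^2\pi t$. On $[0,1]$, use the coefficients of the example at $s=T\int_t^1\zeta$, scaled as in \eqref{eq:scale} with the factor $T\zeta(t)$. The transfer map from $t=1$ to $t=0$ is then $\Phi$. On $[1,2]$, put
\[
A_0=-\tfrac a2\zeta I,\qquad M=a\zeta Y_\xi,\qquad Y_\xi=\frac{\xi-e^{-a}\Phi(\xi)}{1-e^{-a}},
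\]
together with $A_1=0$, $B_0=L=0$, $B_1(t)=B_1(2-t)$ and $R(t)=R(2-t)$. The periodic extension is continuous. For large $a$ we have $Y_\xi\succ0$ for all $\xi\in2\B$.

On $[1,2]$ the equation gives $X(1)=e^{-a}X(2)+(1-e^{-a})Y_\xi$. So there is a periodic solution $\tilde X_\xi\succ0$ with the stated values. Along it, the minimizer's block of $R(t,\tilde X_\xi)$ is positive and its Schur complement is negative. This is trivial for \eqref{eq:ex2}. For \eqref{eq:ex1}, these quantities are $\lambda_*>0$ and $\tilde X_\xi-\chi-1/\lambda_*<0$. In particular (H1) holds. Moreover $M-LR^{-1}L^\top\succeq0$, since in \eqref{eq:ex1} it equals $\frac14-\chi^3/(1+\lambda_*\chi)\ge\frac18$.

Let $(K,W)$ be the minimizer's pointwise best response computed from $\tilde X_\xi$. By the quotient property of Schur complements, $\tilde X_\xi$ solves the Riccati equation in (H2), with the same closed loop. The matrix to be inverted there is the negative Schur complement above. Three systems remain to be shown stable: those with the feedbacks $F(t,\tilde X_\xi)$ and $F(t,0)$, and the one with $v_1=0$, $v_2=Kx$. On $[0,1]$ their coefficients are bounded independently of $a$ and $\xi$. On $[1,2]$ each of them is $\dot x=-\frac a2\zeta x$. So all three are stable for large $a$. Hence $\tilde X_\xi$ is stabilizing, (H2) holds, and (H3) holds with $\Theta=0$.

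Let $\eta$ be the supremum in part 2. We may assume that it is small. The map $\Psi$ is Lipschitz on $\frac32\B$. In the matrix case the constant is $C_\Lambda$. In the scalar case, $\Psi$ is bounded at the points $\hat X_\xi(1)$ with $\xi=\frac14\pm\frac1{16}$. Lemma \ref{lem:normal}(i), applied on $2\B$, then bounds the mass of $\varsigma$ and gives an absolute constant. For $\xi\in\B$ it follows that
\[
|\Psi(\xi)-\Phi(\xi)|\le|\Psi(\xi)-\Psi(\hat X_\xi(1))|+|\hat X_\xi(0)-\tilde X_\xi(0)|\le(1+\operatorname{Lip}\Psi)\,\eta .
\]
Theorems \ref{thm:scalar} and \ref{thm:matrix}, and the monotonicity of $e_N^\Lambda$ in $N$, complete the proof.
\end{proof}

In this setting, accuracy $\eps$ requires at least $c\eps^{-1/8}$ constant-coefficient subproblems in the scalar case, and $c_\Lambda\eps^{-1/2}$ bounded ones when $n\ge3$. This holds even if the replaced equation is solved exactly, so further inner or outer iterations do not help.

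\begin{remark}
These results do not affect the convergence theorem of \cite{W}, whose subproblems are time-varying. They do not apply to general-purpose differential equation solvers or to models with a larger state. We have not determined the worst-case order for $n=2$, or for $n\ge3$ when models with controls may grow with $N$. For $n=1$, the upper bound of order eight is proved for the example, and we do not claim it for every scalar equation.
\end{remark}

\end{document}
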